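\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE Time-varying Forecast Combination with Correlated Shocks:\\[4pt] A Sharp Eigenvalue Bound for Every Law of Motion}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textit{Abstract:} In this paper, we determine how much the accuracy of time-varying forecast combination can depend on the correlation between the forecast error and the shocks that move the weights. The weights may follow any law of motion, linear or not, and the number of forecasts is unrestricted. Suppose that the variance of the Gaussian error and its covariance with those shocks change, so that their joint covariance matrix goes from $\Sigma_0$ to $\Sigma$. We show that the smallest attainable cumulative forecast risk is multiplied by a factor between the extreme eigenvalues of $\Sigma_0^{-1}\Sigma$. The bound holds in finite samples, for Bayes and minimax risks, and it is sharp for every pair of matrices. In particular, a correlation of size $\rho$ changes the risk by a factor between $1-\rho$ and $1+\rho$. The proof uses pseudodata to convert any forecasting rule into one that obeys the upper bound. The minimax factor $1+\rho$ continues to hold when the forecasts depend on past outcomes. No bound of this kind holds for in-sample estimation of the weights.

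\bigskip

\section{Introduction}

Since Bates and Granger (1969), combining forecasts has been a standard defense against model uncertainty. It is also a defense against structural change, provided that the weights are allowed to move. Weights have been modeled by smooth transitions (Deutsch et al., 1994) and by regime switching (Elliott and Timmermann, 2005). Chen and Maung (2020) dispense with parametric forms and allow more forecasts than observations. They introduce the weights as quantities adapted to the forecaster's information. For their theory, they follow Robinson (1989) and Cai (2007) and treat them as nonrandom functions of rescaled time.

That last step is customary, and it makes structural change independent of the forecast errors. Yet a shock that surprises forecasters is also likely to alter policy, beliefs and the relative merits of competing models. Correlation between the observation error and the shocks to a latent state is central to endogenous switching models (Kim et al., 2008; Chang et al., 2017), to trend and cycle decompositions (Morley et al., 2003) and to return prediction (P\'astor and Stambaugh, 2009). Each of these studies works within one parametric family. We ask what can be said when the form of structural change is left open: by how much can such a correlation raise or lower the cost of not knowing the weights?

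For linear models and linear forecasting rules the question is easy, because the risk is affine in the covariance matrix of the shocks. Sparsity, breaks and regime switching make the model nonlinear, and variable selection and cross-validation make the rule nonlinear. The optimal risk then rarely has a closed form. Rates are known for kernel estimators with random coefficients (Giraitis et al., 2014) and for weighted risk minimization under drift (Brock and Nagler, 2026). Online aggregation gives bounds that hold for every data sequence (Wang et al., 2026). These results concern particular procedures. They do not say how the best attainable risk responds to a given correlation.

The closest results are in information theory. No and Weissman (2014) identify minimax filtering risk with channel capacity, with or without feedback. For Gaussian channels with a quadratic power constraint, noiseless feedback at most doubles capacity. This is due to Pinsker and to Ebert (1970); see Cover and Pombra (1989) and the refinement of Chen and Yanagi (1999). Noiseless feedback corresponds to perfect correlation in our setting. Partial correlation corresponds to noisy feedback, for which Li and Elia (2011) give bounds under linear coding. With independent errors, the effect of changing the error variance is described by Guo et al. (2005). We know of no earlier sharp bound, in either direction, for partial correlation in nonlinear models.

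This paper supplies both bounds. Let $\Sigma$ be the joint covariance matrix of the shocks to the weights and the forecast error. Let $L^*(\Sigma)$ be the smallest cumulative risk of a real-time density forecast, scaled so that it is measured in units of squared forecast error. For every law of motion of the weights, and for the minimax risk over every family of such laws, we prove that
\begin{equation}\label{main}
\lambda_{\min}(\Sigma_0^{-1}\Sigma)\,L^*(\Sigma_0)\;\le\;L^*(\Sigma)\;\le\;\lambda_{\max}(\Sigma_0^{-1}\Sigma)\,L^*(\Sigma_0).
\end{equation}
Neither constant can be improved for any pair $(\Sigma_0,\Sigma)$. Gaussian first-order autoregressions approach both of them, so no nonlinear model is more sensitive than the simplest linear ones.

Three features of the result deserve mention. First, it requires no smoothness, stationarity, mixing, sparsity or eigenvalue condition on the forecasts and weights, and it has no remainder term. Second, it is constructive. Any rule designed for $\Sigma_0$ is converted into a rule for $\Sigma$ without knowledge of the law of motion. Risk bounds derived for nonrandom weights therefore transfer, with their constants, at a relative cost of at most $\rho$. Third, it is specific to forecasting. An arbitrarily small correlation can change the error of in-sample estimation by an arbitrarily large factor.

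The paper proceeds as follows. Section 2 describes the framework and the conversion. Section 3 states the comparison theorem, its sharpness and its failure in sample. Section 4 treats minimax combination of many forecasts that depend on past outcomes. Section 5 discusses computation and Section 6 concludes. All proofs are in the appendix.

\section{Forecast Combination with Correlated Shocks}

At date $t$ a decision maker observes a vector $X_t\in\mathbb R^p$ of individual forecasts, which may include a constant, and predicts
\begin{equation}\label{model}
y_{t+1}=\theta_t+\varepsilon_{t+1},\qquad \theta_t=X_t^\top\beta_t,\qquad t=1,\dots,T.
\end{equation}
The weights $\beta_t$ are unobserved and are driven by shocks $v_t\in\mathbb R^k$, $k\ge1$. The vector $(v_{t}^\top,\varepsilon_{t})^\top$ has covariance matrix
\begin{equation}\label{Sigma}
\Sigma=\begin{pmatrix}I_k&\gamma\\ \gamma^\top&\sigma^2\end{pmatrix},\qquad \sigma>0,\qquad s^2\equiv\sigma^2-\|\gamma\|^2\ge0 .
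\end{equation}
The multiple correlation $\|\gamma\|/\sigma$ measures the endogeneity of structural change. We write $X^t=(X_1,\dots,X_t)$ and $y^t=(y_2,\dots,y_t)$, and use the latter convention for all series that start at date 2.

A \emph{rule} $q$ is a sequence of measurable, strictly positive densities $q_t(\cdot\mid X^t,y^t)$ for $y_{t+1}$. Its risk is
\begin{equation}\label{risk}
L(q;\Sigma)=2\sigma^2\sum_{t=1}^T E\,D\big(N(\theta_t,\sigma^2)\,\big\|\,q_t(\cdot\mid X^t,y^t)\big),
\end{equation}
where $D$ is the Kullback--Leibler divergence. Up to the factor $2\sigma^2$, this is the expected loss in log score relative to a forecaster who knows the weights. If $q_t=N(\phi_t,\sigma^2)$ for a point forecast $\phi_t$, then \eqref{risk} equals
\[
R(\phi;\Sigma)=\sum_{t=1}^TE(\phi_t-\theta_t)^2=\sum_{t=1}^T\big\{E(y_{t+1}-\phi_t)^2-\sigma^2\big\}.
\]
Thus $L/T$ corresponds to the reducible part of the integrated mean squared combined forecast error of Chen and Maung (2020).

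Suppose that $q$ was designed for a positive definite matrix $\Sigma_0$ of the form \eqref{Sigma}, with entries $\gamma_0,\sigma_0^2$ and $s_0^2=\sigma_0^2-\|\gamma_0\|^2$. We now convert it into a rule $\tilde q$ for $\Sigma$. If $\Sigma=\Sigma_0$, let $\tilde q=q$. Otherwise put
\begin{equation}\label{const}
\lambda=\lambda_{\max}(\Sigma_0^{-1}\Sigma),\qquad c=\gamma^\top\gamma_0+\frac{s^2}{\lambda},\qquad \Delta=\sigma^2\sigma_0^2-c^2,\qquad \alpha=1-\frac{c}{\sigma_0^2}.
\end{equation}
We show in the appendix that $\Delta>0$.

The original rule is never applied to the observed outcomes. It is applied to pseudodata $u_2,u_3,\dots$ that it generates itself. Let $Q_t$ be the distribution function of $q_t(\cdot\mid X^t,u^t)$ and let
\[
z_t(u)=\sigma_0\,\Phi^{-1}(Q_t(u))
\]
be the normal score used in the evaluation of density forecasts (Berkowitz, 2001). We regard $z_t(u)$ as the noise in $u$, remove it, and insert a new noise term with variance $\sigma^2$ and covariance $c$ with the old one. The resulting joint density of an outcome $y$ and a pseudo-outcome $u$ is
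\begin{equation}\label{w}
w_t(y,u\mid X^t,u^t)=q_t(u\mid X^t,u^t)\;\varphi\big(y;\,u-\alpha z_t(u),\,\Delta/\sigma_0^2\big),
\end{equation}
where $\varphi(\cdot\,;m,V)$ is the $N(m,V)$ density. Integrating out the pseudodata gives $W_0=1$ and
\begin{equation}\label{qtilde}
W_t=\int\prod_{i=1}^tw_i(y_{i+1},u_{i+1}\mid X^i,u^i)\,du_2\cdots du_{t+1},\qquad \tilde q_t(y_{t+1}\mid X^t,y^t)=\frac{W_t}{W_{t-1}} .
\end{equation}
Each $W_t$ is positive and finite, and $\int W_t\,dy_{t+1}=W_{t-1}$, so $\tilde q$ is a rule. It depends only on $q$, $\Sigma$ and $\Sigma_0$.\footnote{Running a learner on hypothetical outcome sequences and aggregating the results is a familiar device in online learning; see Ben-David et al. (2009). The coupling \eqref{w} is what produces the eigenvalue. Chen and Maung (2020) use pseudodata for another purpose, to stand in for observations beyond the forecast origin.}

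\section{Finite-Sample Properties}

We use the following conditions.

\medskip
\noindent\textbf{Assumption A.1 (Shocks):} The vectors $(v_{t}^\top,\varepsilon_{t})^\top$, $t=2,\dots,T+1$, are i.i.d. $N(0,\Sigma)$. They are independent of a random element $\zeta$ with values in a standard Borel space.

\medskip
\noindent\textbf{Assumption A.2 (Law of motion):} $\beta_t=B_t(\zeta,v^t)$ and $X_t=F_t(\zeta,y^t)$ for measurable maps $B_t$ and $F_t$, and $E\theta_t^2<\infty$.

\medskip
\noindent\textbf{Assumption A.3 (Exogenous forecasts):} $F_t$ does not depend on $y^t$.

\medskip
A \emph{model} consists of the maps $(B_t,F_t)_{t\le T}$ and the law of $\zeta$. The element $\zeta$ collects initial conditions, unknown parameters and all exogenous randomness, none of which need be Gaussian. Assumption A.2 covers nonrandom paths, random walks, breaks, threshold and Markov switching with probit transitions, and sparse weights whose support moves. Assumption A.3 ensures that the law of the forecasts and weights stays fixed when $\Sigma$ changes. A known function of past outcomes may still be added to the right side of \eqref{model}, since the forecaster can subtract it. Section 4 drops A.3.

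For a family $\mathcal M$ of models, let $L^*(\Sigma)=\inf_q\sup_{\mathcal M}L(q;\Sigma)$. When $\mathcal M$ has one member, this is the risk of the optimal nonlinear filter.

\begin{theorem}\label{T1}
Let $\Sigma_0$ be positive definite. For every rule $q$ and every model satisfying A.1--A.3,
\begin{equation}\label{rulewise}
L(\tilde q;\Sigma)\le\lambda_{\max}(\Sigma_0^{-1}\Sigma)\,L(q;\Sigma_0).
\end{equation}
If $\Sigma$ is also positive definite, then \eqref{main} holds for every family $\mathcal M$ of such models.
\end{theorem}

Theorem \ref{T1} holds for all $T$, $p$ and $k$. The leading case is $\gamma_0=0$, $\sigma_0=\sigma$ and $\|\gamma\|=\rho\sigma$. The extreme eigenvalues are then $1\pm\rho$, so that
\begin{equation}\label{rho}
(1-\rho)\,L^*(\Sigma_0)\le L^*(\Sigma)\le(1+\rho)\,L^*(\Sigma_0).
\end{equation}
The lower bound limits what can be gained by exploiting the information that forecast errors carry about structural change. The upper bound limits what can be lost when the two are confounded. More generally, if $k=1$ and $\sigma=\sigma_0$, moving the signed correlation from $\rho_0$ to $\rho$ multiplies the risk by a number between $(1-\rho)/(1-\rho_0)$ and $(1+\rho)/(1+\rho_0)$.

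It may help to see why the linear argument does not extend. A linear point forecast in a linear model has risk $A+\Tr(G\Sigma)$ with $A\ge0$ and $G$ positive semidefinite. The bound is then immediate, and the optimal risk is concave in $\Sigma$. Concavity fails in general. Take $T=2$, $k=2$, $\sigma=1$ and $\theta_1=0$, and let $\theta_2$ be the product of the coordinates of $v_2$. The optimal point forecast has risk $1-2\gamma_1^2\gamma_2^2$, which is not concave in $\gamma$.

\begin{theorem}\label{T2}
Let $\Sigma$ and $\Sigma_0$ be positive definite. Over all $T$ and all single models satisfying A.1--A.3 with $L^*(\Sigma_0)>0$,
\[
\sup\frac{L^*(\Sigma)}{L^*(\Sigma_0)}=\lambda_{\max}(\Sigma_0^{-1}\Sigma),\qquad \inf\frac{L^*(\Sigma)}{L^*(\Sigma_0)}=\lambda_{\min}(\Sigma_0^{-1}\Sigma).
\]
Both values are approached with $X_t=1$ and a Gaussian first-order autoregression for $\beta_t$, not necessarily stationary.
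\end{theorem}

Next, we turn to point forecasts, which require one more condition.

\medskip
\noindent\textbf{Assumption A.4 (Range):} $\theta_t$ lies in a closed interval $J(X_t)$ of length at most $b$, whose endpoints are known measurable functions of $X_t$.

\medskip
With weights on the simplex, $J(X_t)$ is the range of the individual forecasts. Given a point rule $\phi$, project $\phi_t$ on $J(X_t)$, set $q_t=N(\phi_t,\sigma_0^2)$, and let $\tilde\phi_t$ be the mean of $\tilde q_t$.

\begin{proposition}\label{P1}
If A.1--A.4 hold and $\Sigma_0$ is positive definite, then
\[
R(\tilde\phi;\Sigma)\le\Big(1+\frac{b^2}{4\sigma^2}\Big)\lambda_{\max}(\Sigma_0^{-1}\Sigma)\,R(\phi;\Sigma_0).
\]
\end{proposition}

The additional factor is close to one when the disagreement among forecasts is small relative to the unpredictable part of the outcome.

One might suspect that these results merely reflect one experiment being almost as informative as the other. If so, they would also hold for estimation from the full sample. They do not. Let $k=1$, $\sigma=1$ and $\gamma=\rho$, and let
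\[
S(\rho)=\sum_{t=1}^TE\,\Var(\theta_t\mid X^T,y^{T+1})
\]
be the smallest in-sample estimation error.

\begin{proposition}\label{P2}
Fix $0<\rho<1$. Over all $T$ and all models satisfying A.1--A.3 with $X_t=1$, $|\beta_t|\le2$ and $S(0)>0$, the ratio $S(\rho)/S(0)$ has supremum $\infty$ and infimum $0$.
\end{proposition}

These models satisfy A.4 with $b=4$, so their point forecast risks obey Proposition \ref{P1}. The stability in \eqref{main} thus belongs to real-time forecasting, where only past data can be used.

\section{High-Dimensional Forecast Combination}

In applications the individual forecasts are computed from past outcomes, and the law of motion is unknown. We therefore drop A.3 and consider a minimax problem. Let $\mathcal C$ be any measurable set of sequences $(X_t,\beta_t)_{t\le T}$. It may impose smoothness, sparsity, a bound on the number of breaks or a restricted eigenvalue condition, and $p$ may exceed $T$. Define
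\[
L_{\mathcal C}(\sigma^2,\rho)=\inf_q\,\sup L(q;\Sigma),\qquad 0\le\rho\le1 .
\]
The supremum is over all $k$, all $\Sigma$ with error variance $\sigma^2$ and $\|\gamma\|\le\rho\sigma$, and all models satisfying A.1--A.2 whose realized sequence belongs to $\mathcal C$ almost surely. Define $R_{\mathcal C}$ in the same way for point forecasts.

When $\rho=0$ we may condition on $\zeta$ and $v^{T+1}$. Hence $L_{\mathcal C}(\sigma^2,0)$ is the usual minimax risk for nonrandom weights and predetermined regressors. When $\rho=1$, the family includes weights that are arbitrary functions of the observed history.

\begin{theorem}\label{T3}
Let $\mathcal C$ be arbitrary.

\noindent(i) For all $0<\rho\le1$ and $x>0$,
\begin{equation}\label{minimax}
L_{\mathcal C}(\sigma^2,0)\le L_{\mathcal C}(\sigma^2,\rho)\le(1+\rho x)\,L_{\mathcal C}\Big(\sigma^2\frac{1+\rho/x}{1+\rho x},\,0\Big).
\end{equation}
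In particular, $L_{\mathcal C}(\sigma^2,\rho)\le(1+\rho)L_{\mathcal C}(\sigma^2,0)$. If all sequences in $\mathcal C$ satisfy A.4, the same holds for $R_{\mathcal C}$, with the upper bound multiplied by $1+b^2/(4\sigma^2)$.

\noindent(ii) Let $q$ have maximal risk $L_0$ at $(\sigma^2,0)$, and let $n\ge1$. There is a single rule whose maximal risk at $(\sigma^2,\rho)$ is at most $(1+\rho+1/n)L_0+2\sigma^2\log n$ for every $\rho\in[0,1]$.
\end{theorem}

Part (ii) shows that neither the size nor the direction of the correlation has to be known. At the boundary $\rho=1$, the constants in \eqref{minimax} reduce to those found by Ebert (1970) and Chen and Yanagi (1999) under a power constraint.

The free parameter $x$ links the cost of endogeneity to the rate of convergence. Suppose that for some $a_T>0$ and $\kappa\in[0,1]$, a sequence of classes satisfies $\limsup_TL_{\mathcal C_T}(V,0)/a_T\le V^\kappa$ for every $V>0$. This is the form taken by an average risk of order $(\sigma^2/T)^\kappa$. Since $(1+\rho x)^{1-\kappa}(1+\rho/x)^\kappa\le1+\rho\{(1-\kappa)x+\kappa/x\}$, taking the infimum over $x$ in \eqref{minimax} gives
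\begin{equation}\label{kappa}
\limsup_{T\to\infty}\frac{L_{\mathcal C_T}(\sigma^2,\rho)}{a_T\,\sigma^{2\kappa}}\le1+2\rho\sqrt{\kappa(1-\kappa)} .
\end{equation}
For the exponent $\kappa=4/5$ associated with twice differentiable weights, the factor is at most $1+0.8\rho$. A bound proportional to $\sigma^2$, such as a cost $2\sigma^2d\log p$ for selecting $d$ forecasts, carries over with no first-order loss. The right side of \eqref{kappa} is largest at $\kappa=1/2$, the exponent of weights that move like a random walk. We now compute the minimax risk for such a class.

Let $\mathcal C_T$ consist of the sequences with $X_t\in\{-1,1\}^{p_T}$ for which there is an index $j$ such that all other weights are zero at all dates and
\[
\sum_{t=1}^T(\beta_{tj}-\bar\beta_{t})^2\le\frac{\sigma^2aT}{2},\qquad\text{where }\bar\beta_1=0,\quad\bar\beta_{t+1}=(1-a)\bar\beta_t+a\beta_{tj}.
\]
One of many directional signals is relevant, and its weight stays near its own discounted average.

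\begin{theorem}\label{T4}
If $0<a=a_T\to0$ and $\log(p_TT)=o(aT)$, then for every $\rho\in[0,1]$,
\[
L_{\mathcal C_T}(\sigma^2,\rho)=(1+\rho+o(1))\,\sigma^2aT .
\]
\end{theorem}

Theorem \ref{T4} shows that a single sequence of classes attains the minimax factor $1+\rho$ at every $\rho$.

\section{Computational Algorithm}

The integral in \eqref{qtilde} is a filtering problem whose hidden state is the pseudo-history. Suppose that $q_t=N(\phi_t,\sigma_0^2)$, where $\phi$ may be any point rule, including a penalized local linear combination with data-driven tuning. The integral can then be approximated as follows.

\smallskip
Step 1. Compute $c$ and $\Delta$ from \eqref{const}. Start $n$ empty pseudo-histories with equal masses.

\smallskip
Step 2. At date $t$, apply $\phi$ to the observed forecasts $X^t$ and to each pseudo-history, obtaining $\phi_t^{(1)},\dots,\phi_t^{(n)}$. Report their weighted mean, or the corresponding mixture of $N(\phi_t^{(i)},\sigma^2)$ densities.

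\smallskip
Step 3. When $y_{t+1}$ arrives, multiply the $i$th mass by $\varphi(y_{t+1};\phi_t^{(i)},\sigma^2)$ and renormalize.

\smallskip
Step 4. Extend the $i$th pseudo-history by a draw from
$N\big(\phi_t^{(i)}+c\sigma^{-2}(y_{t+1}-\phi_t^{(i)}),\,\Delta/\sigma^2\big)$, and return to Step 2.

\smallskip
In the setting of \eqref{rho}, $c/\sigma^2=1-\rho$. Each pseudo-outcome keeps a fraction $1-\rho$ of the realized surprise and receives enough fresh noise to restore the variance. For fixed $T$, the algorithm converges to \eqref{qtilde} as $n\to\infty$ by the law of large numbers. Our theorems concern the exact rule, and we give no bound on the number of pseudo-histories needed.

\section{Concluding Remarks}

We have found the exact range over which correlated shocks can move the risk of time-varying forecast combination. The range is the one suggested by linear models, although neither the weights nor the forecasting rule need be linear. Forecast risk bounds obtained under exogenous structural change are therefore robust to moderate endogeneity once the rule is converted. Optimal in-sample estimation errors have no such protection.

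The proof uses Gaussian errors with known variance, a scalar outcome and a one-step horizon. The sharp constants for other error distributions and longer horizons remain open, as does efficient computation of the converted rule for specific high-dimensional estimators.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bates, J.M., Granger, C.W.J., 1969. The combination of forecasts. Operational Research Quarterly 20, 451--468.

Ben-David, S., P\'al, D., Shalev-Shwartz, S., 2009. Agnostic online learning. Proceedings of the Conference on Learning Theory.

Berkowitz, J., 2001. Testing density forecasts, with applications to risk management. Journal of Business and Economic Statistics 19, 465--474.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

Brock, T., Nagler, T., 2026. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.

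Cai, Z., 2007. Trending time-varying coefficient time series models with serially correlated errors. Journal of Econometrics 136, 163--188.

Chang, Y., Choi, Y., Park, J.Y., 2017. A new approach to model regime switching. Journal of Econometrics 196, 127--143.

Chen, B., Maung, K., 2020. Time-varying forecast combination for high-dimensional data. arXiv:2010.10435.

Chen, H.W., Yanagi, K., 1999. Refinements of the half-bit and factor-of-two bounds for capacity in Gaussian channel with feedback. IEEE Transactions on Information Theory 45, 319--325.

Cover, T.M., Pombra, S., 1989. Gaussian feedback capacity. IEEE Transactions on Information Theory 35, 37--43.

Dembo, A., Cover, T.M., Thomas, J.A., 1991. Information theoretic inequalities. IEEE Transactions on Information Theory 37, 1501--1518.

Deutsch, M., Granger, C.W.J., Ter\"asvirta, T., 1994. The combination of forecasts using changing weights. International Journal of Forecasting 10, 47--57.

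Ebert, P.M., 1970. The capacity of the Gaussian channel with feedback. Bell System Technical Journal 49, 1705--1712.

Elliott, G., Timmermann, A., 2005. Optimal forecast combination under regime switching. International Economic Review 46, 1081--1102.

Erkip, E., Cover, T.M., 1998. The efficiency of investment information. IEEE Transactions on Information Theory 44, 1026--1040.

Giraitis, L., Kapetanios, G., Yates, T., 2014. Inference on stochastic time-varying coefficient models. Journal of Econometrics 179, 46--65.

Guo, D., Shamai, S., Verd\'u, S., 2005. Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory 51, 1261--1282.

Kim, C.-J., Piger, J., Startz, R., 2008. Estimation of Markov regime-switching regression models with endogenous switching. Journal of Econometrics 143, 263--273.

Li, C., Elia, N., 2011. Bounds on the achievable rate of noisy feedback Gaussian channels under linear feedback coding scheme. IEEE International Symposium on Information Theory.

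Morley, J.C., Nelson, C.R., Zivot, E., 2003. Why are the Beveridge--Nelson and unobserved-components decompositions of GDP so different? Review of Economics and Statistics 85, 235--243.

No, A., Weissman, T., 2014. Minimax filtering regret via relations between information and estimation. IEEE Transactions on Information Theory 60, 4832--4847. arXiv:1301.5096.

P\'astor, L., Stambaugh, R.F., 2009. Predictive systems: living with imperfect predictors. Journal of Finance 64, 1583--1628.

Robinson, P.M., 1989. Nonparametric estimation of time-varying parameters. In: Hackl, P. (Ed.), Statistical Analysis and Forecasting of Economic Structural Change. Springer, 253--264.

Talagrand, M., 1996. Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis 6, 587--600.

Wang, Y., Goude, Y., Yao, Q., 2026. Hedging memory horizons for non-stationary prediction via online aggregation. arXiv:2605.06541.

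Wolfowitz, J., 1978. Coding Theorems of Information Theory, 3rd ed. Springer.

\endgroup

\appendix
\section{Mathematical proofs}

We write $H$ for differential entropy and $I$ for mutual information, with natural logarithms. Let $g_t=\varphi(\cdot\,;\theta_t,\sigma^2)$. The negative part of a log likelihood ratio is integrable under the numerator law, so
\begin{equation}\label{logform}
L(q;\Sigma)=2\sigma^2E\log\prod_{t=1}^T\frac{g_t(y_{t+1})}{q_t(y_{t+1}\mid X^t,y^t)} .
\end{equation}
By the \emph{mixture} of $n$ rules we mean the rule whose product of predictive densities is the average of their products. By \eqref{logform}, its risk exceeds that of each component by at most $2\sigma^2\log n$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{T1}.}

\noindent We may assume $\Sigma\ne\Sigma_0$. We first place both error processes on one probability space. By Lemma \ref{L1} below, $\omega^2\equiv s_0^2-s^2/\lambda^2$ is positive. Let $\eta_t$ be i.i.d. $N(0,\omega^2)$, independent of everything else, and define
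\begin{equation}\label{coupling}
\varepsilon^0_{t}=\gamma_0^\top v_{t}+\lambda^{-1}(\varepsilon_{t}-\gamma^\top v_{t})+\eta_{t},\qquad U_{t+1}=\theta_t+\varepsilon^0_{t+1}.
\end{equation}
The three terms of $\varepsilon_t^0$ are independent, and $\varepsilon_t-\gamma^\top v_t$ is independent of $v_t$ with variance $s^2$. Hence $(v_t^\top,\varepsilon^0_t)^\top\sim N(0,\Sigma_0)$ and $\Cov(\varepsilon_t,\varepsilon^0_t)=c$. Moreover,
\[
\Delta/\sigma^2=\Var(\varepsilon_t^0\mid\varepsilon_t)\ge\omega^2>0 .
\]
Under A.3, the process $(X_t,\beta_t,U_{t+1})_{t\le T}$ is the same model with covariance matrix $\Sigma_0$. Therefore \eqref{rulewise} is a special case of Proposition \ref{P3} below. Since $\tilde q$ does not depend on the model, taking the supremum over $\mathcal M$ and the infimum over $q$ gives the upper bound in \eqref{main}. Exchanging $\Sigma$ and $\Sigma_0$ gives the lower bound. \qed

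\begin{proposition}\label{P3}
Let A.1 and A.2 hold, let $\Sigma_0\neq\Sigma$ be positive definite, and define $U$ by \eqref{coupling}. Then
\[
L(\tilde q;\Sigma)\le2\lambda\sigma_0^2\sum_{t=1}^TE\,D_t,\qquad D_t=D\big(N(\theta_t,\sigma_0^2)\,\big\|\,q_t(\cdot\mid X^t,U^t)\big).
\]
\end{proposition}

\begin{proof}
It suffices to prove the inequality conditionally on $\zeta$. We thus treat $\zeta$ as a constant, so that $X_t$ is a function of $y^t$. Put
\[
K=\frac{L(\tilde q;\Sigma)}{2\sigma^2},\qquad K_0=\sum_{t=1}^TE\,D_t,\qquad \pi=\frac{\omega^2\sigma^2}{\Delta}\in(0,1],
\]
and assume $K_0<\infty$. Write $y=y^{T+1}$ and $U=U^{T+1}$. Let $\mathcal G_t$ be generated by $(v^t,\varepsilon^t,\eta^t)$, so that $\theta_t$, $X^t$, $y^t$ and $U^t$ are $\mathcal G_t$-measurable. Shocks without a subscript denote a single draw. The entropies of $y$, of $(y,U)$, and of future outcomes given $\mathcal G_t$ are finite. They are bounded above because second moments exist, and below by the entropies of the Gaussian errors.

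\smallskip
\emph{Step 1: forecasting the pair.} Given $\mathcal G_t$, we have $U_{t+1}\sim N(\theta_t,\sigma_0^2)$. Given also $U_{t+1}$, we have
\[
y_{t+1}\sim N\big(U_{t+1}-\alpha\varepsilon^0_{t+1},\,\Delta/\sigma_0^2\big).
\]
By \eqref{w} and the chain rule, the divergence of the conditional law of $(y_{t+1},U_{t+1})$ from $w_t(\cdot,\cdot\mid X^t,U^t)$ is
\[
D_t+\frac{\alpha^2\sigma_0^2}{2\Delta}E\big[\{z_t(U_{t+1})-\varepsilon^0_{t+1}\}^2\,\big|\,\mathcal G_t\big]\le\Big(1+\frac{\alpha^2\sigma_0^4}{\Delta}\Big)D_t ,
\]
where the inequality is Lemma \ref{L2}. By Lemma \ref{L1},
\[
\Delta+\alpha^2\sigma_0^4=\sigma_0^2(\sigma^2+\sigma_0^2-2c)=\lambda\sigma_0^2\omega^2 .
\]
The factor multiplying $D_t$ is therefore $\pi\lambda\sigma_0^2/\sigma^2$. Let $\mathbb W$ be the law on $\mathbb R^{2T}$ with density $\prod_tw_t$. Summing over $t$ and taking expectations gives
\begin{equation}\label{s1}
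H(y,U)-T\,H(\varepsilon,\varepsilon^0)+D(P_{y,U}\|\mathbb W)\le\pi\lambda\frac{\sigma_0^2}{\sigma^2}K_0 .
\end{equation}

\smallskip
\emph{Step 2: removing the pseudodata.} By \eqref{qtilde}, the $y$-marginal $\mathbb W_y$ of $\mathbb W$ has density $\prod_t\tilde q_t$. By \eqref{logform},
\[
K=M+D(P_y\|\mathbb W_y),\qquad M\equiv H(y)-T\,H(\varepsilon)<\infty .
\]
In particular $M\le K$. Marginalization cannot increase divergence, so \eqref{s1} yields
\begin{equation}\label{s2}
K\le\pi\lambda\frac{\sigma_0^2}{\sigma^2}K_0+\Gamma,\qquad \Gamma\equiv T\,H(\varepsilon^0\mid\varepsilon)-H(U\mid y).
\end{equation}

\smallskip
\emph{Step 3: bounding $\Gamma$ by a fraction of the risk itself.} Write
\[
N_t\equiv\varepsilon^0_t-c\sigma^{-2}\varepsilon_t=Z_t+\eta_t .
\]
Here $Z_t$ is a linear function of $(v_t,\varepsilon_t)$ that is independent of $\varepsilon_t$. Since $\Var(N_t)=\Delta/\sigma^2$, we have $\Var(Z_t)/\Var(N_t)=1-\pi$.

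Conditioning reduces entropy, and $(\mathcal G_t,y)$ determines both $\theta_t$ and $\varepsilon_{t+1}$. Hence
\[
H(U\mid y)=\sum_{t=1}^TH(U_{t+1}\mid U^t,y)\ge\sum_{t=1}^TH(N_{t+1}\mid\mathcal G_t,y).
\]
Also $H(\varepsilon^0\mid\varepsilon)=H(N_{t+1})$. The outcomes do not involve $\eta$, so $\eta_{t+1}$ is independent of $(Z_{t+1},\mathcal G_t,y)$. Lemma \ref{L3} now gives
\begin{equation}\label{s3}
\Gamma\le\sum_{t=1}^TI(N_{t+1};\mathcal G_t,y)\le(1-\pi)\sum_{t=1}^TI(Z_{t+1};\mathcal G_t,y).
\end{equation}

To bound the last sum, let $y_{>t}=(y_{t+1},\dots,y_{T+1})$ and $H_t=H(y_{>t}\mid\mathcal G_t)$. Then $H_1=H(y)$ and $H_{T+1}=0$. The variable $Z_{t+1}$ is independent of $(\mathcal G_t,\varepsilon_{t+1})$ and is $\mathcal G_{t+1}$-measurable. Therefore
\begin{align*}
I(Z_{t+1};\mathcal G_t,y)&=I(Z_{t+1};y_{>t+1}\mid\mathcal G_t,\varepsilon_{t+1})\\
&\le H(y_{>t+1}\mid\mathcal G_t,\varepsilon_{t+1})-H(y_{>t+1}\mid\mathcal G_{t+1})\\
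&=H_t-H(\varepsilon)-H_{t+1}.
\end{align*}
The right side sums to $M$, so $\Gamma\le(1-\pi)M$.

By \eqref{s2}, $K$ is finite and $K\le\pi\lambda(\sigma_0^2/\sigma^2)K_0+(1-\pi)K$. Rearranging and dividing by $\pi$ gives $\sigma^2K\le\lambda\sigma_0^2K_0$, as required.
\end{proof}

\begin{lemma}\label{L1}
If $\Sigma_0$ is positive definite and $\Sigma\ne\Sigma_0$, then $\omega^2=s_0^2-s^2/\lambda^2>0$ and $\sigma^2+\sigma_0^2-2c=\lambda\omega^2$.
\end{lemma}

\begin{proof}
Let $A=\sigma^2+\sigma_0^2-2\gamma^\top\gamma_0=s^2+s_0^2+\|\gamma-\gamma_0\|^2$. A Schur complement gives $\det(\mu\Sigma_0-\Sigma)=(\mu-1)^{k-1}f(\mu)$, where
\begin{equation}\label{quad}
f(\mu)=(\mu-1)(\mu\sigma_0^2-\sigma^2)-\|\mu\gamma_0-\gamma\|^2=s_0^2\mu^2-A\mu+s^2 .
\end{equation}
Since $f(1)\le0$, the larger root of $f$ is at least one, and so it equals $\lambda$. Because $\Sigma\ne\Sigma_0$, we have $A>2ss_0$. The roots are thus distinct and nonnegative, with product $s^2/s_0^2$. It follows that $\lambda>s/s_0$, which is the first claim. From $f(\lambda)=0$ we get $A=\lambda s_0^2+s^2/\lambda$. Hence $\sigma^2+\sigma_0^2-2c=A-2s^2/\lambda=\lambda\omega^2$.
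\end{proof}

\begin{lemma}\label{L2}
Let $q$ be a positive density with distribution function $Q$, and let $z(u)=\sigma_0\Phi^{-1}(Q(u))$. For every $\theta\in\mathbb R$ and $\varepsilon^0\sim N(0,\sigma_0^2)$,
\[
E\{z(\theta+\varepsilon^0)-\varepsilon^0\}^2\le2\sigma_0^2\,D\big(N(\theta,\sigma_0^2)\,\|\,q\big).
\]
\end{lemma}

\begin{proof}
The map $z$ is an increasing bijection of $\mathbb R$ that sends $q$ to $N(0,\sigma_0^2)$. Let $\nu$ be the law of $z(\theta+\varepsilon^0)$. Divergence is invariant under bijections, so $D(\nu\|N(0,\sigma_0^2))=D(N(\theta,\sigma_0^2)\|q)$. On the line, the increasing coupling is optimal for quadratic cost. The left side is therefore the squared Wasserstein distance between $\nu$ and $N(0,\sigma_0^2)$. Talagrand's (1996) inequality states that this is at most $2\sigma_0^2D(\nu\|N(0,\sigma_0^2))$.
\end{proof}

The next lemma is the Gaussian strong data processing inequality of Erkip and Cover (1998). We include its short proof.

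\begin{lemma}\label{L3}
Let $Z$ and $\eta$ be centered normal variables with $\Var(\eta)>0$, and let $\eta$ be independent of $(Z,Y)$. Then $I(Z+\eta;Y)\le r^2I(Z;Y)$, where $r^2=\Var(Z)/\Var(Z+\eta)$.
\end{lemma}

\begin{proof}
We may assume $r>0$ and $I(Z;Y)<\infty$. For independent $Z_1$ and $Z_2$, the entropy power inequality in its linear form (Dembo et al., 1991) states that
\[
H\big(rZ_1+\sqrt{1-r^2}\,Z_2\big)\ge r^2H(Z_1)+(1-r^2)H(Z_2).
\]
Apply it conditionally on $Y$ to $Z_1=Z/r$ and $Z_2=\eta/\sqrt{1-r^2}$, and average over $Y$. Unconditionally, $Z_1$, $Z_2$ and $Z+\eta$ have the same entropy. Subtracting the inequality from this common value proves the claim.
\end{proof}

\bigskip
\noindent\textbf{Proof of Theorem \ref{T2}.}

\noindent In view of Theorem \ref{T1} and the symmetry between $\Sigma$ and $\Sigma_0$, it suffices to approach $\lambda$. Choose $\xi=(a^\top,-g)^\top\neq0$ with $\Sigma\xi=\lambda\Sigma_0\xi$, and put $\nu_t=a^\top v_t-g\varepsilon_t$. The variance of $\nu_t$ is $V=\xi^\top\Sigma\xi$ under $\Sigma$ and $V/\lambda$ under $\Sigma_0$. Let $\chi=\Cov(\nu_t,\varepsilon_t)$ under $\Sigma$. The map $\psi\mapsto\psi/(1-\psi^2)$ is a bijection from $(-1,1)$ to $\mathbb R$, so we can choose $\psi\in(-1,1)$ such that
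\[
P\equiv\frac{V}{1-\psi^2}\qquad\text{satisfies}\qquad\psi P+\chi=0 .
\]
Take $X_t=1$, $\beta_1=\zeta\sim N(0,P)$ and $\beta_{t+1}=(\psi+g)\beta_t+a^\top v_{t+1}$. Define $m_1=0$ and $m_{t+1}=\psi m_t+gy_{t+1}$. The error $e_t=\beta_t-m_t$ obeys $e_{t+1}=\psi e_t+\nu_{t+1}$.

Under $\Sigma$, $\Var(e_t)=P$ for all $t$. If $e_t$ is independent of $y^t$, then so is $e_{t+1}$, and
\[
\Cov(e_{t+1},y_{t+1}-m_t)=\Cov(\psi e_t+\nu_{t+1},e_t+\varepsilon_{t+1})=\psi P+\chi=0 .
\]
By joint normality and induction, $e_t$ is independent of $y^t$ for every $t$. The optimal predictive density is thus $N(m_t,\sigma^2+P)$, and $L^*(\Sigma)=T\sigma^2\log(1+P/\sigma^2)$.

Under $\Sigma_0$, the rule $N(m_t,\sigma_0^2)$ gives
\[
L^*(\Sigma_0)\le\sum_{t=1}^TEe_t^2\le\frac{TP}{\lambda}+\frac{P}{1-\psi^2}.
\]
As $T\to\infty$, the lower limit of the ratio is at least $\lambda\sigma^2P^{-1}\log(1+P/\sigma^2)$. Finally, $P=\psi^2P+V\le|\chi|+V$, which tends to zero as $\xi$ is scaled to zero. The bound then tends to $\lambda$. \qed

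\bigskip
\noindent\textbf{Proof of Proposition \ref{P1}.}

\noindent Projection on $J(X_t)$ does not increase the error, so $L(q;\Sigma_0)\le R(\phi;\Sigma_0)$. For this $q$ we have $z_t(u)=u-\phi_t$, and the $y$-marginal of \eqref{w} is $N(\phi_t,\sigma^2)$. Hence $\tilde q_t$ is a mixture of $N(f,\sigma^2)$ densities with $f\in J(X_t)$. By Hoeffding's lemma,
\[
\log\int e^{\ell(y-\tilde\phi_t)}\tilde q_t(y)\,dy\le\frac{\ell^2}{2}\Big(\sigma^2+\frac{b^2}{4}\Big),\qquad \ell\in\mathbb R .
\]
The variational inequality $D(g\|q)\ge\int fg-\log\int e^fq$ then gives
\[
D(g_t\|\tilde q_t)\ge\sup_\ell\Big\{\ell(\theta_t-\tilde\phi_t)-\frac{\ell^2}{2}\Big(\sigma^2+\frac{b^2}{4}\Big)\Big\}=\frac{(\theta_t-\tilde\phi_t)^2}{2(\sigma^2+b^2/4)} .
\]
Both tools can be found in Boucheron et al. (2013). Summing over $t$,
\begin{equation}\label{convert}
R(\tilde\phi;\Sigma)\le\Big(1+\frac{b^2}{4\sigma^2}\Big)L(\tilde q;\Sigma),
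\end{equation}
and \eqref{rulewise} completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{P2}.}

\noindent Let $T=2n$, and let $\zeta=(\zeta_1,\dots,\zeta_n)$ be uniform on a set $\mathcal A_n\subset\{-1,1\}^n$ to be chosen. For a small $\epsilon\ne0$, put
\[
\beta_{2i-1}=\zeta_i,\qquad\beta_{2i}=\zeta_i+\epsilon v_{2i}\,1\{|\epsilon v_{2i}|\le1\}.
\]
The pairs $(y_{2i},y_{2i+1})$ are the outputs of a memoryless channel with binary inputs $\zeta_i$. Denote its capacity by $C_\rho$.

Without the indicator, the noise in a pair would be normal with variances $1$ and $1+\epsilon^2$ and covariance $\epsilon\rho$. The channel would then be equivalent to a scalar Gaussian channel with signal-to-noise ratio
\[
\frac{2+\epsilon^2-2\epsilon\rho}{1+\epsilon^2-\epsilon^2\rho^2}=2-2\epsilon\rho+O(\epsilon^2).
\]
The capacity $C(\cdot)$ of the binary-input Gaussian channel is less than $\log2$ and has a positive derivative in the signal-to-noise ratio (Guo et al., 2005). The indicator changes the output laws by $o(\epsilon^2)$ in total variation. Since the input is binary, it changes the capacity by $o(\epsilon)$. Thus
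\[
C_\rho=C(2)-2\epsilon\rho\,C'(2)+o(\epsilon),\qquad C_0=C(2)+o(\epsilon).
\]
For small $|\epsilon|$, both capacities are below $C(3)$, they differ, and the sign of $\epsilon$ determines which is larger.

Fix $\delta\in(0,1/2)$ with binary entropy less than $\log2-C(3)$. This choice does not depend on $\epsilon$. Choose a rate $r$ strictly between $C_0$ and $C_\rho$, and draw $\lceil e^{nr}\rceil$ independent uniform words. The channels are symmetric, so the random coding theorem shows that the expected error probability on the better channel tends to zero. By the choice of $\delta$, the expected fraction of words within Hamming distance $\delta n$ of another word also tends to zero. Fix a realization for which both quantities tend to zero, and delete those words. This leaves a code $\mathcal A_n$ of asymptotic rate $r$ and minimum distance at least $\delta n$, with vanishing error probability on the better channel.

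On the better channel, estimate $\beta_{2i-1}$ and $\beta_{2i}$ by the decoded symbol. This gives $S\le2\epsilon^2n+o(n)$. On the worse channel, the strong converse (Wolfowitz, 1978) states that every decoder succeeds with probability tending to zero, because the rate exceeds capacity. Distinct codewords are at Euclidean distance at least $2\sqrt{\delta n}$, so an estimate of $\zeta$ with squared error below $\delta n$ would identify it. Hence $S\ge(\delta-o(1))n$. The ratio of the second error to the first has lower limit at least $\delta/(2\epsilon^2)$. Letting $\epsilon\to0$ from each side proves both claims. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{T3}.}

\noindent(i) The first inequality in \eqref{minimax} holds because the family of models grows with $\rho$. For the second, consider a model with $\|\gamma\|\le\rho\sigma$. Append to $v_t$ a standard normal coordinate that is independent of the other coordinates, is ignored by $B_t$, and has covariance $(\rho^2\sigma^2-\|\gamma\|^2)^{1/2}$ with $\varepsilon_t$. We may therefore assume $\|\gamma\|=\rho\sigma$.

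Take $\gamma_0=0$ and $\sigma_0^2=\sigma^2(1+\rho/x)/(1+\rho x)$. Then $1+\rho x$ is a root of \eqref{quad} that exceeds one, so
\[
\lambda=1+\rho x,\qquad c=\frac{\sigma^2(1-\rho^2)}{1+\rho x}.
\]
The rule $\tilde q$ thus depends only on $q$, $\sigma$, $\rho$ and $x$.

We claim that $(X_t,\beta_t,U_{t+1})_{t\le T}$ is a model in the family that defines $L_{\mathcal C}(\sigma_0^2,0)$. Let $\varepsilon'_t=\varepsilon_t-c\sigma_0^{-2}\varepsilon_t^0$ and $\zeta'=(\zeta,v^{T+1},\varepsilon_2',\dots,\varepsilon_{T+1}')$. The error $\varepsilon^0_t$ is uncorrelated with $v_t$ and $\varepsilon'_t$, so the sequence $\varepsilon^0$ is independent of $\zeta'$. The weights are functions of $\zeta'$. The identity
\[
y_{t+1}=\theta_t+c\sigma_0^{-2}(U_{t+1}-\theta_t)+\varepsilon'_{t+1}
\]
shows by induction that $y^t$, and hence $X_t$, is a function of $(\zeta',U^t)$. The sequence of forecasts and weights is unchanged, so it lies in $\mathcal C$ and $E\theta_t^2<\infty$. This proves the claim.

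By Proposition \ref{P3}, the risk of $\tilde q$ is at most $\lambda$ times the maximal risk of $q$ at $(\sigma_0^2,0)$. Taking the infimum over $q$ proves \eqref{minimax}. For point forecasts, take $q_t=N(\phi_t,\sigma_0^2)$ with $\phi_t$ projected on $J(X_t)$ and apply \eqref{convert}, whose proof did not use A.3.

\smallskip
\noindent(ii) Apply the construction in (i) with $x=1$ at each of the values $1/n,2/n,\dots,1$, and take the mixture of these $n$ rules. For any $\rho\in[0,1]$, one of the values lies in $[\rho,\rho+1/n]$. The corresponding component has maximal risk at most $(1+\rho+1/n)L_0$, and mixing adds at most $2\sigma^2\log n$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{T4}.}

\noindent By rescaling, let $\sigma=1$.

\smallskip
\emph{Upper bound.} For each $j$, define $m_{1j}=0$ and $m_{t+1,j}=(1-a)m_{tj}+aX_{tj}y_{t+1}$. Take the mixture of the $p_T$ rules $N(X_{tj}m_{tj},1)$. Let $\rho=0$ and condition on $(\zeta,v^{T+1})$, which fixes the weights and the relevant index $j$. Then
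\[
m_{tj}-\bar\beta_t=a\sum_{i<t}(1-a)^{t-1-i}X_{ij}\varepsilon_{i+1}
\]
has mean zero and variance at most $a/(2-a)$. Hence
\[
L_{\mathcal C_T}(1,0)\le\frac{aT}{2}+\frac{aT}{2-a}+2\log p_T=(1+o(1))\,aT .
\]
Theorem \ref{T3} extends the upper bound to every $\rho$.

\smallskip
\emph{Lower bound.} Fix $\epsilon\in(0,1)$ and put $a'=(1-\epsilon)a$. Let $k=1$ and $\gamma=\rho$, let all forecasts equal one, and let only the first weight be nonzero, with
\[
\theta_1\sim N(0,P),\qquad\theta_{t+1}=\theta_t-a'v_{t+1}.
\]
Here $P$ is the positive solution of $P=\rho a'+a'\sqrt{1+P}$, so $P=(1+\rho+o(1))a'$. It is a fixed point of the Kalman recursion
\[
P\mapsto P+a'^2-\frac{(P-\rho a')^2}{1+P}.
\]
The optimal rule in this model is therefore $q_t^*=N(m_t,1+P)$, where $m_t=E(\theta_t\mid y^t)$ and $\theta_t-m_t\sim N(0,P)$. Its risk is $T\log(1+P)$.

The random walk may leave $\mathcal C_T$, so we stop it. The deviation $d_t=\theta_t-\bar\beta_t$ obeys $d_{t+1}=(1-a)d_t-a'v_{t+1}$. It is Gaussian, with $|\Cov(d_i,d_t)|\le O(a)(1-a)^{|t-i|}$. Consequently,
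\[
E\sum_{t=1}^Td_t^2\le(1+o(1))(1-\epsilon)^2\frac{aT}{2},\qquad\Var\Big(\sum_{t=1}^Td_t^2\Big)=O(aT).
\]
Let $t^*$ be the first $t$ with $\sum_{i\le t}d_i^2>aT/2$, and set $t^*=T+1$ if there is none. By Chebyshev's inequality, $\Pr(t^*\le T)\to0$. Replace the weight by the constant $\bar\beta_{t^*}$ from date $t^*$ onward. The stopped model satisfies A.1--A.2 and lies in $\mathcal C_T$.

Let $q$ be any rule, with risk $L^{\mathrm{stop}}(q)$ in the stopped model. For $i=1,\dots,T+1$, consider the rule that follows $q$ before date $i$ and $q^*$ from date $i$ onward. Let $\bar q$ be the mixture of these rules. Apply \eqref{logform} to $\bar q$ in the unstopped model, and bound the mixture from below by its term with $i=t^*$. The event $\{t<t^*\}$ is determined by $(\zeta,v^t)$, and on it the two models have the same $\theta_t$ and $y^t$. Since $q^*$ is optimal in the unstopped model, we obtain
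\[
T\log(1+P)\le2\log(T+1)+L^{\mathrm{stop}}(q)+2E\sum_{t=t^*}^TD(g_t\|q_t^*).
\]
Now $2D(g_t\|q^*_t)\le P+(\theta_t-m_t)^2$. By the Cauchy--Schwarz inequality, the last term is at most $\sqrt6\,TP\Pr(t^*\le T)^{1/2}=o(aT)$. It follows that
\[
L^{\mathrm{stop}}(q)\ge\{(1-\epsilon)(1+\rho)-o(1)\}\,aT
\]
uniformly in $q$. Letting $\epsilon\to0$ completes the proof. \qed

\end{document}
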